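# The Sample-Size Gain from Coupling Second- and Fourth-Order Statistics in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples are saved by using second-order (SO) and fourth-order (FO) statistics together in blind source separation. We consider noiseless square mixtures of $M$ independent short-memory linear processes with finite moments, whose spectra are bounded below and stably determined by a fixed number of autocorrelations. Let $d_{jr}$ be the distance between the autocorrelation vectors of sources $j$ and $r$. For $T\ge M$ samples, set $\chi_r=\sum_j (Td_{jr}^2+\sqrt T)^{-1}$. For each fixed $\epsilon>0$, a polynomial-time method extracts every source with $\chi_r\le T^{-\epsilon}$ and kurtosis bounded away from zero. If $\chi_r\ge T^{\epsilon}$ and the other sources are Gaussian, there is a law of source $r$, with kurtosis bounded away from zero, that low-degree polynomials cannot detect. For autoregressive sources with coefficients evenly spaced in $[0.1,0.9]$, the threshold is $T=M^{4/3+o(1)}$. Spectral diversity alone needs $M^{2-o(1)}$ samples, and so does non-Gaussianity alone in the low-degree sense.

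**Keywords:** Blind source separation, joint INDSCAL decomposition, second-order statistics, fourth-order statistics, sample complexity, low-degree polynomials.

## 1. Introduction

We study the instantaneous blind source separation (BSS) model
$$x[t]=As[t],\qquad t=1,\dots,T, \tag{1}$$
where $A\in\mathbb R^{M\times M}$ is unknown and invertible, and the entries of $s[t]$ are independent stationary sources. A vector $w$ *extracts* source $r$ if $A^\top w$ is close to $\pm e_r$.

Le, Abed-Meraim, Ravier, Buttelli and Holobar [1] arrange the SO and FO statistics of (1) in two INDSCAL tensors and decompose them jointly. One of their experiments uses non-Gaussian first-order autoregressive (AR(1)) sources with coefficients evenly spaced in $[0.1,0.9]$. There the joint method is more accurate than methods using one type of statistics. For such sources, either exact tensor already determines a square mixing matrix, so the benefit of coupling must come from $T$ being finite.

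How large can this benefit be when there are many sources? Does coupling save a constant factor in $T$, or a power of $M$? We show that it can save a power of $M$, and we determine the power for every configuration of spectra in our model.

### 1.1. Related Works

SOBI [2] and JADE [3] are the classical SO and FO methods. Ways of combining the two kinds of information include JADE$_{\rm TD}$ [4], coupled decompositions [1, 5], and the hybrid scheme of [6], which splits the sources into groups by one criterion and resolves the groups by the other. Identifiability and Cramér–Rao bounds for the combination are reviewed in [7]. These works treat a fixed number of sources.

In growing dimension, the two kinds of information have been studied separately. For temporally independent samples, Auddy and Yuan [8] show that order $M$ samples suffice statistically. Their efficient estimator uses order $M^2$ samples, with a matching low-degree lower bound. The same barrier appears for one non-Gaussian direction in Gaussian noise [9, 10].

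On the SO side, Bi et al. [11] study sources whose variances change across environments. They find sample sizes ranging from quadratic to linear in $M$, depending on the geometry of the variance profiles. They also note that their Gaussian lower bound can fail for a fixed non-Gaussian law.

It is also known that a rank-one spike in a matrix can give a warm start for a related higher-order problem [12, 13]. Our SO matrices have full rank and no outlying eigenvalue. In the main example, their Gaussian model does not allow any estimator to correlate with a given source. To our knowledge, the threshold for the joint problem has not been determined before.

### 1.2. Main Contributions

Under the assumptions of Section 2.2, the answer is governed by the *crowding index*
$$\chi_r=\sum_{j=1}^M\frac{1}{Td_{jr}^2+\sqrt T}, \tag{2}$$
where $d_{jr}$ is the distance between the autocorrelation vectors of sources $j$ and $r$.

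First, we give a polynomial-time method that extracts every source with $\chi_r\le T^{-\epsilon}$ and kurtosis bounded away from zero (Theorem 1). It does not know the spectra, and the other sources may be Gaussian or not. Its error is $T^{o(1)}\sqrt{M/T}$.

Second, we prove a matching low-degree lower bound for every admissible list of spectra with $\chi_r\ge T^\epsilon$ (Theorem 2). In the hard instance, only source $r$ is non-Gaussian. The bound holds even if the test may perform unlimited computation on an additional Gaussian record with the same mixing matrix and spectra.

For the AR(1) family of [1], the threshold is $M^{4/3}$ rather than $M^2$ (Corollary 1). The heuristic reason is that SO statistics confine each source to a subspace of dimension $k\approx M^2/T$. FO statistics can search this subspace once $T\gg k^2$, that is, once $T\gg M^{4/3}$.

Several tools are borrowed. We use the spectral localizer of [14] and the Schur complement technique of random matrix theory [15]. The spreading of an eigenvector over its spectral neighbors is familiar from the Rosenzweig–Porter model [16]. Random contractions are used in [8, 17]. The lower bound combines the Hermite calculation of [9, 18], a Gaussian splitting in the spirit of [19], and the curvature argument for high-temperature matrix integrals [20].

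### 1.3. Paper Organization

Section 2 gives the assumptions and tools. Section 3 presents the method, Section 4 the lower bounds, and Section 5 the examples. Section 6 concludes. The main proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Notations and Operations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *dominant* eigenvector is a unit eigenvector whose eigenvalue has the largest modulus.

Throughout, $2\le M\le T$ and $T$ is large. We fix $\epsilon\in(0,1/2)$ and $\kappa_0>0$. Positive constants $c,C$ depend only on these and on the constants in Section 2.2.

An event holds *with high probability* (w.h.p.) if it fails with probability $O(T^{-D})$ for every fixed $D$. We write $X\prec Y$ if $X\le T^\zeta Y$ w.h.p. for every fixed $\zeta>0$. All such estimates are uniform in their parameters, so polynomially many of them hold simultaneously.

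### 2.2. Source Model and Data Statistics

Let $\rho_j[\tau]=\mathbb E\,s_j[t]s_j[t-\tau]$, let $P_j(\omega)=\sum_\tau\rho_j[\tau]e^{-i\tau\omega}$ be the spectrum, and let $\kappa_j$ be the fourth cumulant (kurtosis) of $s_j[t]$. Fix a number of lags $N$ and put
$$\boldsymbol\rho_j=(\rho_j[1],\dots,\rho_j[N]),\qquad d_{jr}=\|\boldsymbol\rho_j-\boldsymbol\rho_r\|.$$
We assume the following, with fixed constants $C_0$ and $\mu_p$.

**(A1)** $s_j[t]=\sum_{\ell\ge0}f_j[\ell]v_j[t-\ell]$, where $\sum_\ell f_j[\ell]^2=1$ and $|f_j[\ell]|\le C_0e^{-\ell/C_0}$. The innovations $v_j[t]$ are independent, and identically distributed in $t$. They have mean zero, variance one, and $\mathbb E|v_j[t]|^p\le\mu_p$ for every $p$.

**(A2)** $P_j\ge 1/C_0$ and $\sup_\omega|P_j(\omega)-P_r(\omega)|\le C_0d_{jr}$ for all $j,r$.

Assumption (A2) says that the chosen lags capture the differences between the spectra. It holds for moving averages of order $N$ with spectra bounded below. By the Yule–Walker equations, it also holds for AR($N$) sources with poles in a fixed disc of radius less than one.

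The covariance matrix $K_j$ of any block of consecutive samples of $s_j$ then satisfies
$$cI\preceq K_j\preceq CI,\qquad \|K_j-K_r\|\le C_0d_{jr}. \tag{3}$$

The lagged covariances of (1) are $R_\tau=A\,\mathrm{diag}(\rho_j[\tau])A^\top$. These are the slices of the SO tensor in [1]. For $y=Bs[t]$, where $B$ has columns $b_j$, the zero-lag quadricovariance acts on symmetric matrices by
$$\mathcal C_B(Z)=\sum_j\kappa_j\,(b_j^\top Zb_j)\,b_jb_j^\top . \tag{4}$$
If $y'$ is an independent copy of $y$, the definition of cumulants shows that (4) is the expectation of
$$Y(Z)=\tfrac12(y^\top Zy-y'^\top Zy')(yy^\top-y'y'^\top)-(y^\top Zy')(yy'^\top+y'y^\top). \tag{5}$$

### 2.3. Concentration Inequalities

We use four standard results.

**(F1)** [21] Let $y=Fv$, where $v$ is a vector of distinct innovations and $\|F\|\le C$. For deterministic $a$ and complex $Q$,
$$\|a^\top y\|_{L^p}\le C_p\|a\|,\qquad \|y^\top Qy-\mathbb E\,y^\top Qy\|_{L^p}\le C_p\|Q\|_F .$$

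**(F2)** Let $Y_1,\dots,Y_n$ be i.i.d. symmetric $k\times k$ matrices, with $k,n\le T$. Suppose $\|\mathbb EY_1^2\|\le\sigma^2$ and $(\mathbb E\|Y_1\|^p)^{1/p}\le C_pb$ for all $p$. The matrix Rosenthal inequality [22, Theorem A.1], with symmetrization, gives
$$\Big\|\frac1n\sum_iY_i-\mathbb EY_1\Big\|\prec\frac{\sigma}{\sqrt n}+\frac bn .$$

**(F3)** [23, Theorem II.13] The sample covariance of $n\ge k$ standard Gaussian vectors in $\mathbb R^k$ is within $C\sqrt{k/n}$ of $I$ in operator norm, with probability at least $1-2e^{-2k}$.

**(F4)** [24, Sections 2.3, 4.4 and Appendix F] In the Frobenius metric, $\mathrm{SO}(k)$ has Ricci curvature $(k-2)/4$. Suppose $\mathrm{Ric}+\mathrm{Hess}\,\Psi\succeq\lambda>0$. Then, under the probability density proportional to $e^{-\Psi}$, every 1-Lipschitz $f$ satisfies $\mathbb E\,e^{t(f-\mathbb Ef)}\le e^{t^2/(2\lambda)}$.

## 3. Source Extraction: A Coupled SO–FO Method

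### 3.1. Link between the SO Tensor and the Crowding Index

Let $n=\lfloor T/2\rfloor$ and $X_1=[x[1],\dots,x[n]]$. Put $J_0=I_n$. For $1\le\tau\le N$, let $J_\tau$ have entries $n/(2(n-\tau))$ where $|t-t'|=\tau$, and zeros elsewhere. Define
$$\hat R_\tau=X_1J_\tau X_1^\top/n,\qquad \tilde R_\tau=\hat R_0^{-1/2}\hat R_\tau\hat R_0^{-1/2},\qquad z[t]=\hat R_0^{-1/2}x[t].$$

Let $q=2^{N-1}$. Choose anticommuting real symmetric $q\times q$ matrices $\gamma_1,\dots,\gamma_N$ with $\gamma_\tau^2=I$. To construct them, start from $\gamma_1=1$, and repeatedly replace each $\gamma_\tau$ by $\gamma_\tau\otimes\mathrm{diag}(1,-1)$ and append $I\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The matrix $\Gamma(v)=\sum_\tau v_\tau\gamma_\tau$ satisfies $\Gamma(v)^2=\|v\|^2I$.

Put $\eta_0=T^{-1/4}$. For a real symmetric $q\times q$ matrix $\Theta$, define
$$H_\Theta=\sum_{\tau=1}^N\gamma_\tau\otimes\tilde R_\tau-\Theta\otimes I_M,\qquad F_\Theta=\big[\eta_0^2(H_\Theta^2+\eta_0^2I)^{-1}\big]_{11}, \tag{6}$$
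where $[\cdot]_{11}$ is the leading $M\times M$ block. Note that $0\preceq F_\Theta\preceq I$.

With exact statistics, orthogonal $A=[a_1,\dots,a_M]$ and $\Theta=\Gamma(\boldsymbol\rho_r)$, we would have
$$F_\Theta=\sum_j\frac{\eta_0^2}{d_{jr}^2+\eta_0^2}\,a_ja_j^\top,\qquad F_\Theta a_r=a_r,\qquad \operatorname{tr}F_\Theta=\sqrt T\,\chi_r .$$
Thus $\sqrt T\chi_r$ is the dimension left for the FO statistics to search.

The sampling error of $H_\Theta$ is on the scale $\sqrt{M/T}$, which can be far larger than $\eta_0$. Operator-norm perturbation bounds therefore do not preserve this picture. Lemma 2 shows that it survives nevertheless, after a suitable shift of $\Theta$.

### 3.2. Estimation Framework

Let $h=\lceil\log^2T\rceil$ and $m=\lceil1/\epsilon\rceil+1$. From the second half of the record, retain the times $n+h,n+2h,\dots$ and group them into consecutive pairs. Divide the pairs into $m+1$ consecutive batches of equal size, discarding any remainder. Write $\hat{\mathcal C}_i(Z)$ for the average of (5) over batch $i$.

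**Algorithm 1.** If $M>T^{1-\epsilon/2}$ or $\hat R_0$ is singular, return the empty list. Otherwise:

1. **Localize.** For each $\Theta$ in a grid, let $V_\Theta\in\mathbb R^{M\times k}$ consist of orthonormal eigenvectors of $F_\Theta$ for its eigenvalues at least $1/2$. Skip $\Theta$ if $k=0$.
2. **Search.** For each $\Theta$, use the data $y[t]=V_\Theta^\top z[t]$ and repeat the following $T^{C_1}$ times. Draw $Z_0=(W+W^\top)/2$, where $W$ is a standard Gaussian $k\times k$ matrix. Compute $Z_i=\hat{\mathcal C}_i(Z_{i-1})$ for $i=1,\dots,m$. Record the candidate $\tilde u=V_\Theta\hat b$, where $\hat b$ is a dominant eigenvector of $Z_m$.
3. **Refine and test.** For each candidate, compute $\hat{\mathcal C}_{m+1}(\tilde u\tilde u^\top)$ with $y[t]=z[t]$. If its two largest eigenvalue moduli differ by at least $\kappa_0/2$, accept its dominant eigenvector $\hat u$.

Return the vectors $w=\hat R_0^{-1/2}\hat u$, omitting any $\hat u$ whose inner product with one already kept exceeds $1/2$ in modulus.

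### 3.3. Parameter Selection

The grid is a $T^{-1/2}$-net, in operator norm, of
$$\mathcal K=\{\Theta=\Theta^\top\in\mathbb R^{q\times q}:\ \|\Theta\|\le\sqrt N+1\}.$$
The constant $C_1$ is chosen in Lemma 4. No parameter depends on $A$ or on the individual spectra.

### 3.4. Performance Analysis

#### 3.4.1. Computational Complexity

The grid has $O(T^{q(q+1)/4})$ points. For fixed constants, Algorithm 1 therefore uses polynomially many matrix products and symmetric eigendecompositions. The exponent grows with $N$ and $1/\epsilon$, and we have not tried to make it small.

#### 3.4.2. Recovery Guarantee

**Theorem 1.** *Assume (A1) and (A2), let $A$ be invertible, and fix $\zeta>0$. With high probability, Algorithm 1 has both of the following properties.*

*(i) Every returned $w$ satisfies $\min_\pm\|A^\top w\pm e_j\|\le T^\zeta\sqrt{M/T}$ for some $j$ with $|\kappa_j|\ge\kappa_0/4$.*

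*(ii) Every source $r$ with $|\kappa_r|\ge\kappa_0$ and $\chi_r\le T^{-\epsilon}$ is extracted with this accuracy.*

*Proof.* See Appendix A. □

## 4. Limits of Coupling

### 4.1. Link between Extraction and Detection

Fix filters satisfying (A1) and (A2), and fix an index $r$. Let $\xi$ have density
$$\Big(1+\frac{x^4-6x^2+3}{12}\Big)\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad\text{so that}\qquad \mathbb E\,e^{t\xi}=e^{t^2/2}\Big(1+\frac{t^4}{12}\Big). \tag{7}$$
Let $\nu$ be the law of $(\xi+g)/\sqrt2$, where $g$ is an independent standard Gaussian. This law is sub-Gaussian and has fourth cumulant $1/2$.

Draw $A$ uniformly from $\mathrm{SO}(M)$, and consider two laws for the record $X=[x[1],\dots,x[T]]$:

- Under $\mathbb Q$, all innovations are standard Gaussian.
- Under $\mathbb P$, those of source $r$ have law $\nu$ instead. Then $\kappa_r=\frac12\sum_\ell f_r[\ell]^4\ge c$ by (A1).

A method that has property (i) and extracts source $r$ distinguishes these laws, because its list is empty under $\mathbb Q$. We study this test in the low-degree framework [18].

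The filter (6) is not a low-degree polynomial, so a bound for polynomials alone would be weak evidence here. We therefore enlarge the class. Under both laws, the tester also receives a record $X'$ of length $T$ with the same $A$, the same filters, and fresh Gaussian innovations. A *statistic of degree $D$* is a function $\Pi(X,X')\in L^2(\mathbb Q)$ that is a polynomial of degree at most $D$ in $X$. It may depend arbitrarily on $X'$ and on the filters.

### 4.2. Performance Limits

**Theorem 2.** *In this setting, with $M\le T$, the following hold.*

*(a) If $\chi_r\ge T^\epsilon$, every statistic of degree at most $T^{\epsilon/7}$ satisfies*
$$|\mathbb E_{\mathbb P}\Pi-\mathbb E_{\mathbb Q}\Pi|\le CT^{-\epsilon/14}\sqrt{\operatorname{Var}_{\mathbb Q}\Pi}.$$

*(b) If $\chi_r\le T^{-\epsilon}$, some statistic of constant degree has $\mathbb E_{\mathbb P}\Pi\ge c$ and $\mathbb E_{\mathbb Q}\Pi^2=o(1)$.*

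The same proof limits what spectral diversity can achieve alone. This bound holds for all estimators, and is a stationary counterpart of the Gaussian lower bound in [11].

**Proposition 1.** *Let $\chi_r^{\rm SO}=\sum_j(Td_{jr}^2+1)^{-1}$. If $\chi_r^{\rm SO}\ge T^\epsilon$, every unit-vector estimator $w(X)$ satisfies $\mathbb E_{\mathbb Q}\langle w,Ae_r\rangle^2\le CT^{-\epsilon/2}$.*

*Proof of Theorem 2 and Proposition 1.* See Appendix B. □

## 5. Examples

### 5.1. Evenly Spaced AR(1) Sources

**Corollary 1.** *Consider unit-variance AR(1) sources with coefficients evenly spaced in $[0.1,0.9]$ and innovations as in (A1). Let $T=\lceil M^a\rceil$ with $a>1$ fixed, and let $M\to\infty$.*

1. *If $a>4/3$, all sources with $|\kappa_r|\ge\kappa_0$ are extracted in polynomial time with vanishing error, w.h.p.*
2. *If $a<4/3$, Theorem 2(a) applies to every $r$, for some $\epsilon>0$.*
3. *If $a<2$, the innovations are Gaussian and $A$ is a uniform rotation, no unit-vector estimator has nonvanishing mean squared correlation with a prescribed column of $A$.*
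4. *If all coefficients are instead equal, statements 1 and 2 hold with $2$ in place of $4/3$.*

*Proof.* Here $N=1$ and $d_{jr}=0.8|j-r|/(M-1)$. Comparison with an integral gives, for $1\le\theta\le T$,
$$\sum_j\frac1{Td_{jr}^2+\theta}\asymp\frac{1+M\sqrt{\theta/T}}{\theta}.$$
Hence $\chi_r\asymp T^{-1/2}+MT^{-3/4}$ and $\chi_r^{\rm SO}\asymp1+MT^{-1/2}$. For equal coefficients, $\chi_r=M/\sqrt T$. Now apply Theorems 1 and 2 and Proposition 1. □

The innovations used in [1] are sixth powers of Gaussian variables. After centering and scaling, they satisfy (A1) and give kurtoses bounded away from zero. Statement 1 thus separates the entire noiseless square mixture of these sources.

### 5.2. Other Configurations

If the AR(1) coefficients evenly fill a subinterval of length of order $M^{-b}$, then
$$\chi_r\asymp T^{-1/2}\big(1+\min\{M,\ M^{1+b}T^{-1/4}\}\big).$$
The threshold exponent is $\min\{2,\,4(1+b)/3\}$. Spectral diversity therefore lowers the exponent exactly when $b<1/2$.

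If $N\ge2$ and the vectors $\boldsymbol\rho_j$ are $cM^{-1/N}$-separated, a packing argument gives $\chi_r\le T^{-1/2}+CM\log M/T$. Then $M^{a}$ samples suffice for every $a>1$.

## 6. Conclusions

For noiseless square mixtures satisfying (A1) and (A2), the index (2) determines the low-degree threshold for a source with non-negligible kurtosis, and a polynomial-time method attains it. For evenly spaced AR(1) sources, coupling lowers the exponent from $2$ to $4/3$.

The results have three limits. A low-degree bound is evidence of hardness, not a proof against all efficient algorithms. Our hard instance has one non-Gaussian source, and we have not shown hardness when all sources are non-Gaussian. Finally, Theorem 1 concerns Algorithm 1, and we do not know whether least-squares joint INDSCAL fitting [1] reaches the same threshold.

## Appendix A. Proof of Theorem 1

The proof has three stages: (i) some $V_\Theta$ has small dimension and nearly contains source $r$; (ii) the search finds a good candidate in it; (iii) the last step refines good candidates and accepts no false ones.

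Since $d_{jr}^2\le4N$, we have $\chi_r\ge M/((4N+1)T)$. If $M>T^{1-\epsilon/2}$, no source meets the condition in (ii), and the empty list is correct. We may thus assume
$$\alpha:=\sqrt{M/T}\le T^{-\epsilon/4}.$$

Let $\bar s[t]$ be $s[t]$ with the filters truncated to $\ell<h$. By (A1), $\|s[t]-\bar s[t]\|$ is $O(T^{-D})$ in every $L^p$, for every $D$. Truncation therefore changes the averages and moments below negligibly. Truncated samples at least $h$ apart are independent.

Let $S\in\mathbb R^{M\times n}$ have entries $s_j[t]/\sqrt n$, and put $\Sigma=SS^\top$.

**Lemma 1 (Whitening).** $\|\Sigma-I\|\prec\alpha$.

*Proof.* Truncate, and split the times into residue classes modulo $h$. For a unit vector $u$, (F1) gives $\mathbb E\|\bar s\|^2(u^\top\bar s)^2\le CM$. Apply (F2) to $\bar s\bar s^\top$ in each class, with $\sigma^2=CM$ and $b=M$. □

We work on the event $\|\Sigma-I\|\le T^{-\epsilon/8}$. The matrix $U=\hat R_0^{-1/2}A\Sigma^{1/2}$ is orthogonal, and
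$$z[t]=U\Sigma^{-1/2}s[t].$$
Write $u_j=Ue_j$.

**Lemma 2 (Localization).** *If $\chi_r\le T^{-\epsilon}$, then w.h.p. some grid point $\Theta$ has $k\le C\sqrt T\chi_r$ and $\|V_\Theta^\top u_r\|^2\ge1-T^{-c}$.*

*Proof.* **Resolvents.** For $\Theta\in\mathcal K$ and $\eta\in[\eta_0,1]$, put
$$L=\sum_{\tau=1}^N\gamma_\tau\otimes J_\tau-\Theta\otimes I_n,\qquad L_\eta=L-i\eta I,\qquad \mathbf S=I_q\otimes S,$$
$$G=(\mathbf SL_\eta\mathbf S^\top)^{-1},\qquad \mathcal G=\mathbf S^\top G\mathbf S,\qquad \phi(\Theta,\eta)=\|\mathcal G\|_F^2/T .$$
Then $\|L\|\le C$, and
$$(H_\Theta-i\eta I)^{-1}=(I\otimes U\Sigma^{1/2})\,G\,(I\otimes\Sigma^{1/2}U^\top). \tag{8}$$
The matrix $\mathcal G$ is the resolvent of the compression of $L$ to $\mathbb R^q\otimes\operatorname{row}(S)$, extended by zero. This compression is orthogonally equivalent to $H_\Theta$. Hence
$$\|G\|\le2/\eta,\qquad \operatorname{Im}G\succeq0,\qquad \operatorname{tr}\operatorname{Im}\mathcal G=\eta T\phi,\qquad \|\mathcal G\|_*\le\sqrt{qMT\phi}. \tag{9}$$

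Define $\mathcal G^{(j)}$ in the same way from the span of the rows other than $j$. It is independent of source $j$. By block inversion, $\mathcal G-\mathcal G^{(j)}$ has rank at most $q$. Both matrices have norm at most $1/\eta$, so
$$\|\mathcal G-\mathcal G^{(j)}\|_*\le2q/\eta. \tag{10}$$

**Diagonal blocks.** Let $G_{jj}$ be the $q\times q$ block of $G$ belonging to source $j$, and let $\mathbf s_j=I_q\otimes S^\top e_j$. The Schur complement formula gives
$$G_{jj}^{-1}=\mathbf s_j^\top Q_j\mathbf s_j,\qquad Q_j=L_\eta-L_\eta\mathcal G^{(j)}L_\eta .$$
For a matrix $Q$ with $n\times n$ blocks $Q_{ab}$, let $\mathcal T_j(Q)$ be the $q\times q$ matrix with entries $\operatorname{tr}(K_jQ_{ab})/n$. By the normalization of $J_\tau$,
$$\mathcal T_j(L_\eta)=\Gamma(\boldsymbol\rho_j)-\Theta-i\eta I.$$
Conditioning on the other sources and applying (F1), we obtain
$$\|G_{jj}^{-1}-\mathcal T_j(Q_j)\|\prec\big(\sqrt T+\|\mathcal G^{(j)}\|_F\big)/T .$$
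Both sides are $T^C$-Lipschitz in $(\Theta,\eta)$. A net of polynomial size therefore makes this bound simultaneous in $j$, $\Theta$ and $\eta$.

Put $\Lambda_j=\mathcal T_j(L_\eta\mathcal GL_\eta)$, which is complex symmetric. Using (10), we conclude that w.h.p., at every $(\Theta,\eta)$ with $\phi\le1$,
$$G_{jj}^{-1}=\Gamma(\boldsymbol\rho_j)-\Theta-i\eta I-\Lambda_j+O(T^{-3/8}). \tag{11}$$
At these points, (3) and (9) give
$$\|\Lambda_j\|\le C\alpha,\qquad \|\Lambda_j-\Lambda_r\|\le C\alpha d_{jr},\qquad \|\operatorname{Im}\Lambda_j\|\le C\eta(\phi+\alpha). \tag{12}$$
For the last bound, note that $\operatorname{Im}(L_\eta\mathcal GL_\eta)$ differs from $L(\operatorname{Im}\mathcal G)L$ by at most $C\eta\|\mathcal G\|_*$ in nuclear norm.

**Choice of the shift.** The function $\phi=T^{-1}\operatorname{tr}(H_\Theta^2+\eta^2I)^{-1}$ is continuous and strictly decreasing in $\eta$. Also, $\phi(\Theta,1)\le qM/T<1$. Thus
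$$\eta(\Theta)=\min\{\eta\in[\eta_0,1]:\phi(\Theta,\eta)\le1\}$$
is a continuous function of $\Theta$. By (12), the continuous map
$$\Theta\longmapsto\Gamma(\boldsymbol\rho_r)-\operatorname{Re}\Lambda_r(\Theta,\eta(\Theta))$$
sends $\mathcal K$ into itself. Brouwer's theorem provides a fixed point $\Theta$. At this point, with $\eta=\eta(\Theta)$, equation (11) becomes
$$G_{jj}^{-1}=\Gamma(\boldsymbol\rho_j-\boldsymbol\rho_r)-\operatorname{Re}(\Lambda_j-\Lambda_r)-i\eta I-i\operatorname{Im}\Lambda_j+O(\eta T^{-1/8}). \tag{13}$$

All singular values of the first term equal $d_{jr}$. By (12), the least singular value of $G_{jj}^{-1}$ is at least $d_{jr}/2-C\eta$. By (9), it is also at least $\eta/2$. Consequently,
$$\|G_{jj}\|^2\le\frac{C}{d_{jr}^2+\eta^2}\le\frac{CT}{Td_{jr}^2+\sqrt T}.$$
Moreover, $\operatorname{Im}G_{jj}=-G_{jj}\operatorname{Im}(G_{jj}^{-1})G_{jj}^*$, and (13) gives $\|\operatorname{Im}(G_{jj}^{-1})\|\le C\eta$. Summing over $j$ yields
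$$\eta T\phi=\operatorname{tr}\operatorname{Im}\mathcal G\le2\sum_j\operatorname{tr}\operatorname{Im}G_{jj}\le C\eta T\chi_r .$$
Hence $\phi\le C\chi_r<1$. If $\eta(\Theta)$ exceeded $\eta_0$, its minimality would force $\phi=1$. Therefore $\eta=\eta_0$.

**Conclusion.** Taking $j=r$ in (13) gives $\eta_0\operatorname{Im}G_{rr}=I+O(T^{-c})$. Since $F_\Theta=[\eta_0\operatorname{Im}(H_\Theta-i\eta_0I)^{-1}]_{11}$, equation (8) implies
$$u_r^\top F_\Theta u_r\ge1-T^{-c},\qquad \operatorname{tr}F_\Theta\le\eta_0^2T\phi\le C\sqrt T\chi_r .$$
Now move $\Theta$ to the nearest grid point. By the resolvent identity, $F_\Theta$ changes by at most $T^{-1/4}$ in norm, and $\phi$ grows by a factor of at most $(1+T^{-1/4})^2$. Both bounds persist. The lemma follows from $k\le2\operatorname{tr}F_\Theta$ and $I-V_\Theta V_\Theta^\top\preceq2(I-F_\Theta)$. □

We turn to stage (ii). For $\|B\|\le2$, define $|Z|_B=\max_j|b_j^\top Zb_j|$. Since $\mathcal C_B(Z)=B\,\mathrm{diag}(\kappa_jb_j^\top Zb_j)B^\top$, we have
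$$\|\mathcal C_B(Z)\|\le C|Z|_B,\qquad |Z|_B\le4\|Z\|. \tag{14}$$

**Lemma 3 (One contraction).** *Let $B\in\mathbb R^{k\times M}$, with $k\le M$ and $\|B\|\le2$, and let $Z$ be symmetric. Suppose both depend only on the algorithm's randomness and on source samples used before batch $i$. For the data $y=Bs$, the error $E=\hat{\mathcal C}_i(Z)-\mathcal C_B(Z)$ satisfies*
$$\|E\|\prec\sqrt{k/T}\,\|Z\|_F,\qquad |E|_B\prec\|Z\|_F/\sqrt T .$$

*Proof.* Normalize $\|Z\|_F=1$ and truncate the samples in batch $i$. They are then i.i.d. and independent of $(B,Z)$, and there are at least $cT/h$ pairs.

The two scalar factors in (5) are centered quadratic forms in $(y,y')$. By (F1), they have bounded moments of all orders. For a unit vector $u$, so do $u^\top y$ and $\|y\|/\sqrt k$. Hölder's inequality now gives
$$\mathbb E\|Y(Z)u\|^2\le Ck,\qquad (\mathbb E\|Y(Z)\|^p)^{1/p}\le C_pk,\qquad \|b_j^\top Y(Z)b_j\|_{L^p}\le C_p .$$
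Apply (F2) to $Y(Z)$ and to each scalar $b_j^\top Y(Z)b_j$. □

**Lemma 4 (Search).** *For each fixed $\delta>0$ there is a constant $C_1$ with the following property. If $|\kappa_r|\ge\kappa_0$ and $\chi_r\le T^{-\epsilon}$, then w.h.p. some candidate satisfies $\langle\tilde u,u_r\rangle^2\ge1-\delta$.*

*Proof.* Condition on the first half of the record and take $\Theta$ from Lemma 2. Put $B=V_\Theta^\top U\Sigma^{-1/2}$ and $\beta=k/\sqrt T\le CT^{-\epsilon}$. Let $E_i=Z_i-\mathcal C_B(Z_{i-1})$.

In every trial, $|Z_0|_B\prec1$ and $\|Z_0\|_F\prec k$. Lemma 3, (14) and the inequality $\|\cdot\|_F\le\sqrt k\|\cdot\|$ give
$$|Z_i|_B\prec|Z_{i-1}|_B+\frac{\|Z_{i-1}\|_F}{\sqrt T},\qquad \|Z_i\|_F\prec\sqrt k\,|Z_{i-1}|_B+\beta\|Z_{i-1}\|_F .$$
By induction,
$$|Z_i|_B\prec1,\qquad \|Z_i\|_F\prec\sqrt k+\beta^ik,\qquad |E_i|_B\prec\beta .$$
The choice of $m$ gives $\|Z_{m-1}\|_F\prec\sqrt k$, and hence $\|E_m\|\prec\beta$. Using (14) again,
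$$\|Z_m-\mathcal C_B^m(Z_0)\|=\Big\|E_m+\sum_{i<m}\mathcal C_B^{m-i}(E_i)\Big\|\prec\beta. \tag{15}$$

Let $b=b_r/\|b_r\|$. By Lemmas 1 and 2, both $\|B\|$ and $\|b_r\|$ equal $1+o(1)$. Thus
$$\sum_{j\ne r}(b_j^\top b)^2\le\|B\|^2-\|b_r\|^2=o(1).$$
It follows that $\mathcal C_B(bb^\top)=\kappa_rbb^\top+o(1)$, and so $\mathcal C_B^m(bb^\top)=\kappa_r^mbb^\top+o(1)$, in operator norm.

Write $Z_0=g\,bb^\top+Z'$, where $g=b^\top Z_0b$ is standard Gaussian and independent of $Z'$. With probability at least $1/2$, we have $|Z'|_B\le C\sqrt{\log T}$. For a constant $C_2$, this event and the event $g\ge C_2\sqrt{\log T}$ occur together with probability at least $T^{-C_2^2}$.

Take an integer $C_1\ge C_2^2+1$. Then w.h.p. both events occur in some trial, and (15) holds in all trials. In that trial,
$$\|Z_m/g-\kappa_r^mbb^\top\|\le C/C_2+o(1).$$
For $C_2$ large enough, the Davis–Kahan theorem gives $\langle\hat b,b\rangle^2\ge1-\delta/2$. Since $V_\Theta^\top u_r=b+o(1)$, the lemma follows. □

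It remains to treat stage (iii). Every candidate is determined before the last batch. Lemmas 1 and 3, with $B=U\Sigma^{-1/2}$, give
$$\Big\|\hat{\mathcal C}_{m+1}(\tilde u\tilde u^\top)-\sum_j\lambda_ju_ju_j^\top\Big\|\prec\alpha,\qquad \lambda_j=\kappa_j\langle\tilde u,u_j\rangle^2,$$
simultaneously for all candidates.

If a candidate is accepted, Weyl's inequality shows that some $|\lambda_j|$ exceeds all the others by at least $\kappa_0/4$. In particular, $|\kappa_j|\ge\kappa_0/4$. The Davis–Kahan theorem gives $\min_\pm\|\hat u\pm u_j\|\prec\alpha$. Since $A^\top w=\Sigma^{-1/2}U^\top\hat u$, property (i) follows.

The candidate of Lemma 4 has $|\lambda_r|\ge\kappa_0(1-\delta)$, and $|\lambda_j|\le C\delta$ for $j\ne r$. For a small constant $\delta$, it is accepted with $j=r$. Removing duplicates keeps one vector for each extracted source. This proves (ii). □

## Appendix B. Proofs of Theorem 2 and Proposition 1

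There are again three stages: (i) we separate the spectral differences within a cluster from the non-Gaussianity; (ii) we show that these differences leave the direction of source $r$ spread out; (iii) we bound the low-degree likelihood ratio.

### B.1. Splitting a Cluster

Take $\theta=\sqrt T$ for Theorem 2(a), and $\theta=1$ for Proposition 1. In both cases, $\sum_j(Td_{jr}^2+\theta)^{-1}\ge T^\epsilon$.

Assign each $j$ to the smallest radius $\Delta=2^i\sqrt{\theta/T}$, $i\ge0$, with $d_{jr}\le\Delta$. Its term is at most $4/(T\Delta^2)$, and only $O(\log T)$ radii occur. Hence, for some radius, the cluster $\mathcal J=\{j:d_{jr}\le\Delta\}$ has size
$$k\ge T^{1+\epsilon/2}\Delta^2\ge\theta T^{\epsilon/2}. \tag{16}$$
Since $k\le T$, we have $T^{-1/2}\le\Delta\le T^{-\epsilon/4}$.

For $1\le\tau<T$ and $j\in\mathcal J$, define
$$\pi_\tau=\frac1{16C_0\tau^2},\qquad \delta_{j\tau}=\frac{\rho_j[\tau]-\rho_r[\tau]}{2\pi_\tau},\qquad \Delta_\tau=\max_{j\in\mathcal J}|\delta_{j\tau}| .$$
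By (A1) and (A2), $\Delta_\tau\le C\tau^2\min(\Delta,e^{-\tau/C_0})$. Therefore
$$\bar\Delta:=\sum_\tau\Delta_\tau\le C\Delta\log^3T=o(1),\qquad T\bar\Delta^2=o(k). \tag{17}$$

For $j\in\mathcal J$, take the following independent processes:

- $\xi_j$ is standard Gaussian white noise, except that under $\mathbb P$ the samples of $\xi_r$ are i.i.d. with density (7).
- $g_{j0}$ is stationary Gaussian, with spectrum $P_r/2-4\sum_\tau\pi_\tau\ge0$.
- $g_{j\tau\sigma}$, for $\sigma=\pm1$, is Gaussian white noise of variance $1+\sigma\delta_{j\tau}$.

For $1\le t\le T$, set
$$s_j[t]=\frac{(f_r*\xi_j)[t]}{\sqrt2}+g_{j0}[t]+\sum_{\tau,\sigma}\sqrt{\pi_\tau}\,\big(g_{j\tau\sigma}[t]+\sigma g_{j\tau\sigma}[t-\tau]\big). \tag{18}$$
The last sum has variance $4\sum_\tau\pi_\tau$, and autocovariance $\rho_j[\tau]-\rho_r[\tau]$ at lags $1\le\tau<T$. Thus (18) has autocovariance $\rho_j$. For $j=r$, the terms after the first form a Gaussian process with autocovariance $\rho_r/2$. So (18) has the correct law under both $\mathbb P$ and $\mathbb Q$. Construct $X'$ in the same way from independent Gaussian copies.

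Write $A=A_0\,\mathrm{diag}(O,I)$, where $A_0\in\mathrm{SO}(M)$ and $O\in\mathrm{SO}(k)$ are independent and uniform, and $O$ acts on $\mathcal J$. Put $u=Oe_r$. Let $\Xi\in\mathbb R^{k\times T}$ be $O$ times the matrix whose rows are the vectors $K_r^{-1/2}(f_r*\xi_j)[1{:}T]$.

Define the side information $\mathcal Y$ to consist of:

- $A_0$ and the sources outside $\mathcal J$;
- the rotated vectors $Og_0[t]$ and $Og_{\tau\sigma}[t]$, for $-T<t\le T$;
- the same ingredients for $X'$, together with its matrix $\Xi'$.

This construction has four properties.

1. $X'$ is a function of $\mathcal Y$, and given $\mathcal Y$, the record $X$ is affine in $\Xi$.
2. The pair $(O,\mathcal Y)$ has the same law under $\mathbb P$ and $\mathbb Q$.
3. Under $\mathbb Q$, the matrix $\Xi$ is standard Gaussian and independent of $(O,\mathcal Y)$.
4. Under $\mathbb P$, given $(O,\mathcal Y)$, the vector $\Xi^\top u$ has the law of $y=K_r^{-1/2}(f_r*\xi_r)[1{:}T]$. The component of $\Xi$ orthogonal to $u$ is an independent standard Gaussian.

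### B.2. The Posterior Is Spread Out

**Lemma 5.** *Let $a$ be a random vector with $\|a\|\le1$, conditionally independent of $u$ given $\mathcal Y$. For every integer $l\ge1$,*
$$\mathbb E\langle a,u\rangle^{2l}\le(Cl/k)^l .$$

*Proof.* Only the vectors $Og_{\tau\sigma}[t]$ and their copies carry information about $O$. The other rotated ingredients have i.i.d. Gaussian rows and are rotation invariant.

For each $(\tau,\sigma)$ there are $4T$ such vectors. They have covariance $OD_{\tau\sigma}O^\top$, where $D_{\tau\sigma}=\mathrm{diag}(1+\sigma\delta_{j\tau})$. Let $\hat S_{\tau\sigma}$ be their sample covariance. The posterior density of $O$ is proportional to $e^{-\Psi}$, with
$$\Psi(O)=2T\sum_{\tau,\sigma}\operatorname{tr}\big[O(D_{\tau\sigma}^{-1}-I)O^\top(\hat S_{\tau\sigma}-I)\big].$$
By (F3), all the bounds $\|\hat S_{\tau\sigma}-I\|\le\Delta_\tau+C\sqrt{k/T}$ hold outside an event of probability at most $4Te^{-2k}\le e^{-k}$.

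Geodesics have the form $Oe^{t\Omega}$, with $\Omega$ skew-symmetric. For symmetric $D$ and $W$, the second derivative of $\operatorname{tr}(e^{t\Omega}De^{-t\Omega}W)$ at zero is
$$\operatorname{tr}\big[(\Omega^2D-2\Omega D\Omega+D\Omega^2)W\big].$$
Its modulus is at most $4\|\Omega\|_F^2\|D\|\|W\|$. Outside the exceptional event, (17) therefore gives, uniformly in $O$,
$$\|\mathrm{Hess}\,\Psi\|\le C\big(T\bar\Delta^2+\sqrt{kT}\,\bar\Delta\big)=o(k).$$
So (F4) applies with $\lambda=k/8$.

For fixed $a$, the function $O\mapsto\langle a,Oe_r\rangle$ is 1-Lipschitz. Its posterior mean is zero, because changing the signs of column $r$ and one other column preserves $\Psi$. Its posterior moment of order $2l$ is thus at most $(Cl/k)^l$. The exceptional event contributes at most $e^{-k}\le(l/k)^l$. □

*Proof of Proposition 1.* We have $\langle w,Ae_r\rangle=\langle a,u\rangle$, where $a$ is the restriction of $A_0^\top w$ to $\mathcal J$. By properties 1 and 3, $a$ is conditionally independent of $u$ given $\mathcal Y$. Apply Lemma 5 with $l=1$, and then (16). □

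### B.3. Proof of Theorem 2(a)

Let $h_{\mathbf a}$, $\mathbf a\in\mathbb N^T$, be the orthonormal Hermite polynomials. Put $\hat h_{\mathbf a}=\mathbb E\,h_{\mathbf a}(y)$, with $y$ as in property 4. Write $y=\sum_tc_t\xi_r[t]$, where the vectors $c_t$ satisfy $\sum_tc_tc_t^\top=I_T$. By (7),
$$\sum_{\mathbf a}\hat h_{\mathbf a}\frac{v^{\mathbf a}}{\sqrt{\mathbf a!}}=\mathbb E\,e^{v^\top y-\|v\|^2/2}=\prod_t\Big(1+\frac{(c_t^\top v)^4}{12}\Big).$$
Only degrees divisible by four occur. The part of degree $4l$ is $\langle\mathcal A_l,v^{\otimes4l}\rangle$, where
$$\mathcal A_l=12^{-l}\sum_{t_1<\dots<t_l}c_{t_1}^{\otimes4}\otimes\dots\otimes c_{t_l}^{\otimes4}.$$
Comparing coefficients, and using that symmetrization does not increase the Frobenius norm, we get
$$\Lambda^{(l)}:=\sum_{|\mathbf a|=4l}\hat h_{\mathbf a}^2=(4l)!\,\|\mathrm{Sym}\,\mathcal A_l\|_F^2\le(4l)!\Big(\sum_{t,t'}(c_t^\top c_{t'})^4\Big)^l\le(4l)!\,T^l. \tag{19}$$
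The last step uses $\|c_t\|\le1$ and $\sum_{t,t'}(c_t^\top c_{t'})^2=T$.

Let $D\le T^{\epsilon/7}$, and define
$$\ell_D=\sum_{|\mathbf a|\le D}\hat h_{\mathbf a}h_{\mathbf a},\qquad \mathcal L=\mathbb E_{\mathbb Q}\big[\ell_D(\Xi^\top u)\mid\mathcal Y,\Xi\big].$$
By property 1, a statistic $\Pi$ of degree $D$ is, given $\mathcal Y$, a polynomial of degree at most $D$ in $\Xi$. Properties 2–4 then give $\mathbb E_{\mathbb P}\Pi=\mathbb E_{\mathbb Q}[\Pi\mathcal L]$ and $\mathbb E_{\mathbb Q}\mathcal L=1$.

Let $u'$ be an independent draw from the posterior of $u$ given $\mathcal Y$. For a standard Gaussian $\Xi$ and fixed unit vectors $u,u'$,
$$\mathbb E\,h_{\mathbf a}(\Xi^\top u)\,h_{\mathbf b}(\Xi^\top u')=\mathbf 1_{\mathbf a=\mathbf b}\,\langle u,u'\rangle^{|\mathbf a|}.$$
By (16), $k^2\ge T^{1+\epsilon}$. Combining this with (19) and Lemma 5 yields
$$\operatorname{Var}_{\mathbb Q}\mathcal L=\sum_{1\le l\le D/4}\Lambda^{(l)}\,\mathbb E\langle u,u'\rangle^{4l}\le\sum_{l\ge1}\Big(\frac{CD^6T}{k^2}\Big)^l\le CT^{-\epsilon/7}.$$
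Since $\mathbb E_{\mathbb P}\Pi-\mathbb E_{\mathbb Q}\Pi=\operatorname{Cov}_{\mathbb Q}(\Pi,\mathcal L)$, the Cauchy–Schwarz inequality completes the proof. □

### B.4. Proof of Theorem 2(b)

Run step 1 of Algorithm 1 on $X'$, and keep the grid points with $k\le T^{1/2-\epsilon/2}$. For each of them, compute $t_\Theta=\operatorname{tr}\hat{\mathcal C}_1(I_k)$ from the record $X$, using $y[t]=V_\Theta^\top x[t]$. This is a quartic polynomial in $X$. It averages the terms
$$\tfrac12(\|y\|^2-\|y'\|^2)^2-2(y^\top y')^2 .$$
Condition on $(A,X')$. By (F1), these terms have $L^p$ norms at most $C_pk$, and after truncation they are independent. By (4) and the moment inequality for independent sums,
$$\big\|t_\Theta-\kappa_r\|V_\Theta^\top Ae_r\|^4\big\|_{L^p}\le C_pT^{-\epsilon/3},$$
where $\kappa_r=0$ under $\mathbb Q$.

Let $\Pi=\sum_\Theta t_\Theta^{2l}$. The grid has polynomial size, so $\mathbb E_{\mathbb Q}\Pi^2=o(1)$ for a large enough constant $l$. Since $A$ is orthogonal, $U=A$ in Lemma 2. Under $\mathbb P$, that lemma gives w.h.p. a retained grid point with $t_\Theta\ge\kappa_r/2$. Hence $\mathbb E_{\mathbb P}\Pi\ge c$. □
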